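# A single projection algorithm for pseudomonotone variational inequalities in arbitrary Banach spaces with a solution at finite Bregman distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm for demicontinuous pseudomonotone variational inequalities in a real Banach space that need not be reflexive. An iteration uses one Bregman projection and at most one evaluation of the operator. The Bregman distance from the anchor point is assumed to be strongly rotund, strongly coercive and finite on a dense subset of the feasible set; no differentiability is required. If some solution is at finite distance from the anchor, the outputs converge in norm to the nearest solution. For a strongly convex kernel, so do all the iterates. The storage is fixed if the operator is weakly sequentially continuous, or if it is continuous and pseudomonotone on a neighbourhood of the feasible set. Otherwise the storage grows, but as slowly as one wishes. The result covers the Kullback–Leibler distance on densities in $L^1$, including solutions at which the entropy has no subgradient. We also show that the method of Okeke, Bello and Oyewole can fail for an entropic kernel in the plane.

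**Keywords** Variational inequalities · Pseudomonotone mapping · Single projection · Nonreflexive Banach spaces · Entropy

**Mathematics Subject Classification** 65K15 · 47J25 · 65J15 · 90C33

## 1 Introduction

Many equilibrium models, such as those for traffic flows and mixed strategies, are variational inequalities whose unknown is a density. Let $E$ be a real Banach space with dual $E^*$, let $C\subset E$ be nonempty, closed and convex, and let $\mathcal A:C\to E^*$. The variational inequality problem (VIP) [11] asks for $p\in C$ with
$$\langle \mathcal Ap,z-p\rangle\ge0\quad\forall z\in C.\tag{1.1}$$
Its solution set is written $Sol(C,\mathcal A)$.

The extragradient method [13] needs two projections onto $C$ per iteration, and Tseng's method [20] needs one. Following the Bregman linesearch methods of [12], Okeke, Bello and Oyewole [15] combined Tseng's step with an anchor point $u$ and an adaptive step size.

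**Algorithm 1.1** ([15, Algorithm 3.2]). Given $x_n$ and $\rho_n$, compute
$$\begin{aligned}
y_n&=Proj^f_C\big(\nabla f^*(\nabla f(x_n)-\rho_n\mathcal Ax_n)\big),\\
z_n&=\nabla f^*\big(\nabla f(y_n)-\rho_n(\mathcal Ay_n-\mathcal Ax_n)\big),\\
x_{n+1}&=\nabla f^*\big(\delta_n\nabla f(x_n)+(1-\delta_n)(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(z_n))\big).
\end{aligned}$$
Put $\rho_{n+1}=\min\{\rho_n,\delta\|x_n-y_n\|/\|\mathcal Ax_n-\mathcal Ay_n\|\}$, or $\rho_{n+1}=\rho_n$ if $\mathcal Ax_n=\mathcal Ay_n$.

Theorem 3.8 of [15] asserts strong convergence for solvable problems under the following hypotheses.

- The space $E$ is reflexive.
- The operator is pseudomonotone, Lipschitz and weakly sequentially continuous.
- The kernel $f$ is Legendre, strongly coercive, $\varrho$-strongly convex and uniformly Fréchet differentiable on bounded subsets of $E$.
- The parameters satisfy $\delta\in(0,\varrho)$, $\alpha_n,\delta_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\delta_n\le\limsup\delta_n<1$.

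The conditions on the operator have been relaxed by several authors. Uniformly continuous quasimonotone operators are treated, under further hypotheses, by Wang, Liu and Yang [21] in Hilbert spaces, and by Zheng [24] and Zhang and Liu [23] in reflexive spaces. Our main concern is with the conditions on the space and the kernel. They exclude $L^1$. They also exclude the Kullback–Leibler and Itakura–Saito kernels used in the experiments of [15], whose gradients are unbounded near the boundary of the domain.

Such kernels are delicate even in finite dimensions. A small Bregman step need not indicate approximate stationarity [7], and mirror descent need not converge [2]. Tam and Uteda [18] allow boundary solutions for monotone operators, provided that $\phi_f(x,x_n)\to0$ whenever $x_n\to x$, where $\phi_f$ is the Bregman distance. For a continuous Legendre kernel with compact domain, this proviso forces the domain to be a polytope [16]. The recent results of [6] concern minimization under a Kurdyka–Łojasiewicz type condition.

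In this paper we introduce a different single projection method and prove strong convergence without reflexivity, without differentiability or strong convexity of the kernel, and without Lipschitz or weak continuity of the operator (Theorem 3.9). We assume that $\mathcal A$ is demicontinuous and pseudomonotone, that the kernel is admissible in the sense of Definition 2.1, and that some solution is at finite Bregman distance from $u$. In general the method stores a slowly growing list of affine functions. Under the hypotheses of [15] no list is needed.

For strongly convex kernels on bounded sets we also obtain an iteration bound that is independent of the dimension (Proposition 3.11). Section 4 treats dynamic user equilibria in $L^1$. Example 5.1 shows that Algorithm 1.1 itself does not extend to our setting.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. A weak cluster point of a sequence means the weak limit of a subsequence. Weakly compact sets are weakly sequentially compact by the Eberlein–Šmulian theorem.

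Let $f:E\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Fix $u\in E$ and $u^*\in\partial f(u)$, and put
$$h(z)=\begin{cases}\phi_f(z,u):=f(z)-f(u)-\langle u^*,z-u\rangle,&z\in C,\\+\infty,&z\notin C.\end{cases}\tag{2.1}$$
Then $h$ is nonnegative, convex and weakly lower semicontinuous.

**Definition 2.1** We call $h$ *admissible* if:

- (K1) $\operatorname{dom}h$ is dense in $C$, and $h$ is strictly convex on $\operatorname{dom}h$;
- (K2) the sublevel sets of $h$ are weakly compact, and $h(z)/\|z\|\to\infty$ as $\|z\|\to\infty$;
- (K3) $z_n\rightharpoonup z$ and $h(z_n)\to h(z)<\infty$ imply $z_n\to z$.

Strict convexity, weakly compact sublevel sets and (K3) together form the *strong rotundity* of Borwein and Lewis [3]. The next two lemmas follow their arguments.

All affine functions below are continuous, and $\nabla\ell\in E^*$ denotes the linear part of an affine function $\ell$. Define
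$$Q(\ell)=\operatorname*{argmin}_{z}\,\{h(z)+\ell(z)\},\qquad d(\ell)=\min_z\,\{h(z)+\ell(z)\}.\tag{2.2}$$
In the setting of [15] we have $Q(\ell)=Proj_C^f(\nabla f^*(\nabla f(u)-\nabla\ell))$. We therefore count one evaluation of $Q$ as one Bregman projection.

**Lemma 2.2** *Let $h$ be admissible. Then $Q(\ell)$ exists, is unique and depends only on $\nabla\ell$. As a map from $E^*$ to $E$, $Q$ is bounded on bounded sets and norm continuous.*

*Proof* Fix $z_0\in\operatorname{dom}h$ and $G>0$. If $\|\nabla\ell\|\le G$ and $(h+\ell)(z)\le(h+\ell)(z_0)$, then $h(z)\le h(z_0)+G\|z-z_0\|$. By (K2), all such $z$ lie in a bounded set depending only on $G$, and hence in one weakly compact sublevel set. This gives existence and boundedness. Uniqueness follows from (K1).

Let $\xi_n\to\xi$ in $E^*$, $z_n=Q(\xi_n)$ and $z=Q(\xi)$. Then
$$0\le(h+\xi)(z_n)-(h+\xi)(z)\le\|\xi_n-\xi\|\,\|z_n-z\|\to0.$$
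Every weak cluster point of $\{z_n\}$ thus minimizes $h+\xi$, so $z_n\rightharpoonup z$. It follows that $h(z_n)\to h(z)$, and (K3) gives $z_n\to z$. □

**Lemma 2.3** *Let $h$ be admissible, let $D\subset E$ be convex, and let $c\in\mathbb R$ satisfy $h\ge c$ on $D$. Suppose that $\limsup h(z_k)\le c$ and that all weak cluster points of $\{z_k\}$ lie in $D$. Then $h$ has a unique minimizer $p$ on $D$, $h(p)=c$, and $z_k\to p$.*

*Proof* A tail of the sequence lies in a weakly compact set. Any weak cluster point $p$ lies in $D$ and has $h(p)\le c$. So $h(p)=c$ and $p$ minimizes $h$ on $D$. There is only one such point by (K1), whence $z_k\rightharpoonup p$. Lower semicontinuity gives $h(z_k)\to h(p)$, and (K3) applies. □

We say that $h$ is *$\varrho$-strongly convex*, with $\varrho>0$, if for all $z,z'\in\operatorname{dom}h$ and $t\in(0,1)$,
$$h(tz+(1-t)z')\le th(z)+(1-t)h(z')-\tfrac\varrho2t(1-t)\|z-z'\|^2.\tag{2.3}$$
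The following facts are standard. We prove them to make clear that reflexivity is not used.

**Lemma 2.4** *If $h$ is $\varrho$-strongly convex and $\operatorname{dom}h$ is dense in $C$, then $h$ is admissible. Moreover,*
$$h(z)+\ell(z)\ge d(\ell)+\tfrac\varrho2\|z-Q(\ell)\|^2,\qquad\|Q(\ell)-Q(m)\|\le\tfrac1\varrho\|\nabla\ell-\nabla m\|\tag{2.4}$$
*for all $z\in E$ and all affine $\ell,m$.*

*Proof* Taking $t=1/2$ in (2.3) gives
$$\tfrac\varrho8\|z-z'\|^2\le\tfrac12h(z)+\tfrac12h(z')-h\big(\tfrac{z+z'}2\big).\tag{2.5}$$
Since $h\ge0$, the function $h$ grows at least quadratically. Property (K1) is clear, and (K3) follows from (2.5) and weak lower semicontinuity.

By Šmulian's theorem [9, V.6.2], a closed convex set is weakly compact if every decreasing sequence of nonempty closed convex subsets has a common point. Let $\{K_n\}$ be such a sequence in $\{h\le c\}$. The numbers $\mu_n=\inf_{K_n}h$ increase to some $\mu\le c$. Choose $z_n\in K_n$ with $h(z_n)\le\mu+1/n$. For $j\ge n$, (2.5) gives $\frac\varrho8\|z_n-z_j\|^2\le\mu+1/n-\mu_n$. So $\{z_n\}$ converges to a point of $\bigcap K_n$, and (K2) holds.

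For the first inequality in (2.4), apply (2.3) to $h+\ell$ with $z'=Q(\ell)$ and let $t\downarrow0$. For the second, add the first inequality for $\ell$ at $z=Q(m)$ to the one for $m$ at $z=Q(\ell)$. □

**Definition 2.5** An operator $\mathcal A$ is *demicontinuous* on $C$ if $z_n\to z$ in $C$ implies $\mathcal Az_n\to\mathcal Az$ weak\*. It is *pseudomonotone* on a set if, for all $y,z$ in that set, $\langle\mathcal Ay,z-y\rangle\ge0$ implies $\langle\mathcal Az,z-y\rangle\ge0$. The set of *Minty solutions* is the closed convex set
$$M(C,\mathcal A)=\{p\in C:\langle\mathcal Az,z-p\rangle\ge0\ \ \forall z\in C\}.$$

**Lemma 2.6** (Minty) *Let $\mathcal A$ be demicontinuous on $C$. Then $M(C,\mathcal A)\subset Sol(C,\mathcal A)$, with equality if $\mathcal A$ is pseudomonotone on $C$. In the definition of $M(C,\mathcal A)$ it suffices to take $z$ in a dense subset of $C$.*

*Proof* For $p\in M(C,\mathcal A)$ and $z\in C$, let $t\downarrow0$ in $\langle\mathcal A(p+t(z-p)),z-p\rangle\ge0$. The reverse inclusion is immediate from pseudomonotonicity. Finally, weak\* convergent sequences are bounded, so $z\mapsto\langle\mathcal Az,z-p\rangle$ is continuous on $C$. □

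## 3 Main result

We first state the standing assumptions and the algorithm, and then analyse it.

**Assumption 3.1** The set $C$ is a nonempty closed convex subset of a real Banach space $E$, and:

- (A1) $\mathcal A:C\to E^*$ is demicontinuous;
- (A2) $M(C,\mathcal A)\ne\emptyset$;
- (A3) the function $h$ in (2.1) is admissible.

For pseudomonotone $\mathcal A$, (A2) says that (1.1) has a solution. We put
$$h_*=\inf\{h(z):z\in M(C,\mathcal A)\}\in[0,\infty].$$
We also write $a(y)=\mathcal Ay/\|\mathcal Ay\|$, with $a(y)=0$ if $\mathcal Ay=0$.

The algorithm repeats one operation, called a *trial*. A trial acts on a triple $(\ell,v,\tau)$, where $\ell$ is affine, $v=Q(\ell)$ and $\tau\in(0,1]$. Given an affine function $g$ with $g(v)>0$, it computes
$$\theta=\min\{1,g(v)\},\qquad\lambda=\frac{\tau\theta}{\max\{1,\|\nabla g\|^2\}},\qquad v^+=Q(\ell+\lambda g).\tag{3.1}$$
If $g(v^+)\ge\theta/2$, the trial is *accepted* and the triple becomes $(\ell+\lambda g,v^+,\tau)$. Otherwise it is *rejected* and the triple becomes $(\ell,v,\tau/2)$. Note that $0<\lambda\le1$.

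We keep a main triple $(\ell,x,\tau)$, an auxiliary triple $(m,w,\sigma)$, a number $\Lambda$ and a list $\mathcal L$ of affine functions. A *restart* sets $m=0$, $w=Q(0)$ and $\Lambda=0$. The point $Q(0)$ is computed only once.

**Algorithm 3.2**

**Initialization:** Choose $\tau,\sigma\in(0,1]$, a sequence $\{\varepsilon_k\}\subset(0,1]$ with $\varepsilon_k\to0$, and a set $N\subset\mathbb N$, possibly empty. Put $\ell=0$, $x=Q(0)$, $\mathcal L=\emptyset$ and $k=1$, and restart.

**Step 1:** If some $g\in\{-\ell\}\cup\mathcal L$ has $g(x)>\varepsilon_k$, choose such a $g$ and go to Step 3.

**Step 2:** Compute
$$r=\frac{\varepsilon_k}{1+\|w\|},\qquad y=(1-r)x+rw.\tag{3.2}$$
If $\langle a(y),x-w\rangle\ge\varepsilon_k$, put $g(z)=\langle a(y),z-y\rangle$ and go to Step 3. Otherwise put $g(z)=\langle a(y),z-x\rangle+2\varepsilon_k$ and go to Step 4.

**Step 3** (main trial): Perform a trial on $(\ell,x,\tau)$ with $g$. If it is accepted, restart. Go to Step 1.

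**Step 4** (auxiliary trial): Perform a trial on $(m,w,\sigma)$ with $g$. If it is accepted, add $\lambda$ to $\Lambda$. If now $\Lambda\ge1/\varepsilon_k$, then *stage $k$ ends*: output $p_k=x$, add the current $\ell$ to $\mathcal L$ if $k\in N$, increase $k$ by one and restart. Go to Step 1.

An iteration is one pass from Step 1 back to Step 1. We denote by $x_n$ the value of $x$ after $n$ iterations, and by $\ell_k$ the value of $\ell$ at the end of stage $k$.

**Remark 3.3**

(1) An iteration uses one Bregman projection and at most one value of $\mathcal A$, taken at a point of $C$. If $N=\emptyset$, a fixed number of vectors is stored. Otherwise one more affine function is stored for each $k\in N$, and $N$ may be arbitrarily sparse.

(2) Rejections are a form of backtracking on the kernel. They never occur if $h$ is $\varrho$-strongly convex and $\tau,\sigma\le\varrho/2$, because (2.4) then gives
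$$g(v)-g(v^+)\le\lambda\|\nabla g\|^2/\varrho\le\theta/2.$$

(3) The choice $g=-\ell$ moves the dual point $u^*-\nabla\ell$ towards $u^*$. It takes the place of the anchoring step of Algorithm 1.1.

(4) Several ingredients come from earlier work. Separating the solutions by the value of $\mathcal A$ on a segment is familiar from [17]. Merging cuts into one affine function occurs in Haugazeau's method (see [1]) and in dual averaging [14]. Keeping old cuts in place of monotonicity follows [5, 22]. Letting a second sequence choose the evaluation points near $x$ adapts the online-to-nonconvex conversion of [8]. Here that sequence restarts from $Q(0)$, so its search is not slowed down when $x$ approaches the boundary of $\operatorname{dom}f$.

**Lemma 3.4** *Let $h$ be admissible.*

(i) *An accepted trial satisfies $d(\ell+\lambda g)\ge d(\ell)+\lambda\theta/2$.*

(ii) *Consider an infinite sequence of successive trials on one triple, with $\inf_j\theta_j>0$ and $\sup_j\|\nabla g_j\|<\infty$. Then the accepted step sizes $\lambda_j$ have infinite sum.*

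*Proof* (i) We have $d(\ell+\lambda g)=(h+\ell)(v^+)+\lambda g(v^+)\ge d(\ell)+\lambda\theta/2$.

(ii) Suppose the sum is finite. Let $\xi_j$ be the linear part of the affine function in the triple before trial $j$. Then $\xi_j$ converges in norm to some $\xi$.

If infinitely many trials are rejected, then $\tau_j\to0$, so $\xi_j+\lambda_j\nabla g_j\to\xi$ as well. By Lemma 2.2, both $v_j$ and $v_j^+$ tend to $Q(\xi)$. Hence
$$g_j(v_j^+)\ge\theta_j-\|\nabla g_j\|\,\|v_j^+-v_j\|\ge\theta_j/2$$
for all large $j$, which contradicts the existence of infinitely many rejections.

So from some index on, all trials are accepted and $\tau_j$ is constant. By (3.1) the $\lambda_j$ are then bounded away from zero, again a contradiction. □

**Lemma 3.5** *Under Assumption 3.1, Algorithm 3.2 is well defined, $\ell\le0$ on $M(C,\mathcal A)$ at all times, and every stage ends after finitely many iterations.*

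*Proof* The points $x$ and $w$ lie in $C$, and so does $y$. At Step 2 of stage $k$ we have $\|\nabla m\|\le\Lambda<1/\varepsilon_k$. By Lemma 2.2, $\|w\|\le R_k$ for a constant $R_k$.

The three choices of $g$ satisfy, respectively,
$$g(x)>\varepsilon_k,\qquad g(x)=r\langle a(y),x-w\rangle\ge r\varepsilon_k,\qquad g(w)>\varepsilon_k.$$
Thus every trial of stage $k$ is defined and has
$$\theta\ge\eta_k:=\varepsilon_k^2/(1+R_k).\tag{3.3}$$

An accepted main trial either multiplies $\ell$ by $1-\lambda\ge0$, or adds to $\ell$ a positive multiple of an earlier value of $\ell$ or of $\langle a(y),\cdot-y\rangle$. By induction, $\ell\le0$ on $M(C,\mathcal A)$.

Now fix a stage $k$. Let $\ell^0$ be the value of $\ell$ at its start, and let $G\ge1$ bound $\|\nabla g\|$ over the finite list $\mathcal L$. At any moment of the stage, let $S$ be the sum of the main step sizes accepted so far in this stage. Then
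$$\|\nabla\ell\|\le\|\nabla\ell^0\|+GS.\tag{3.4}$$
Take $\bar z\in M(C,\mathcal A)$. By (K1) there is $z\in\operatorname{dom}h$ with $G\|z-\bar z\|\le\eta_k/4$. Lemma 3.4(i), (3.3), (3.4) and $\ell(\bar z)\le0$ give
$$d(\ell^0)+\frac{\eta_kS}2\le d(\ell)\le h(z)+\ell(z)\le h(z)+\|\nabla\ell^0\|\,\|z-\bar z\|+\frac{\eta_kS}4.$$
So $S$ stays bounded during the stage. By (3.4), the linear parts of all functions $g$ used in its main trials are bounded too. Lemma 3.4(ii) shows that the stage contains only finitely many main trials.

If the stage never ended, it would eventually consist of auxiliary trials with no restart. These have $\|\nabla g\|\le1$, and their accepted step sizes sum to at most $1/\varepsilon_k$. This contradicts Lemma 3.4(ii). □

**Lemma 3.6** *Let Assumption 3.1 hold and put $d_k=d(\ell_k)$. Then:*

(i) *$\{d_k\}$ is nondecreasing, and $d_\infty:=\lim d_k\le h_*$;*

(ii) *$h(p_k)\le d_k+\varepsilon_k$, and $\ell_j(p_k)\le\varepsilon_k$ for all $j\in N$ with $j<k$;*

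(iii) *for every $k$ and every $z\in\operatorname{dom}h$ there is $y\in C$ with*
$$\|y-p_k\|\le\varepsilon_k(1+\|p_k\|),\qquad\langle a(y),p_k-z\rangle\le\varepsilon_k(2+h(z)).\tag{3.5}$$

*Proof* By Lemma 3.4(i), $d(\ell)$ never decreases. For $z\in M(C,\mathcal A)$ we have $d(\ell)\le h(z)+\ell(z)\le h(z)$. This proves (i).

In the last iteration of stage $k$, Step 1 found no function $g$. Since $h(p_k)=d_k-\ell_k(p_k)$, this gives (ii).

For (iii), let $y_i$ and $\lambda_i$ be the points and step sizes of the auxiliary trials accepted since the last restart before the end of stage $k$. Throughout these trials $x=p_k$, so each $y_i$ satisfies the first inequality in (3.5) by (3.2). By Lemma 3.4(i), the final value of $m$ has $d(m)\ge d(0)\ge0$. Hence
$$0\le h(z)+m(z)=h(z)+\sum_i\lambda_i\big(2\varepsilon_k-\langle a(y_i),p_k-z\rangle\big).$$
Divide by $\sum_i\lambda_i=\Lambda\ge1/\varepsilon_k$. A weighted average of the numbers $\langle a(y_i),p_k-z\rangle$ is then at most $\varepsilon_k(2+h(z))$, and so is one of them. □

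We shall use the following two conditions as alternatives to keeping the list $\mathcal L$.

- (B1) $\mathcal A$ extends to a norm continuous pseudomonotone operator on an open set containing $C$.
- (B2) $z_n\rightharpoonup z$ in $C$ implies $\mathcal Az_n\to\mathcal Az$ weak\*.

**Lemma 3.7** *Let Assumption 3.1 hold.*

(i) *Every strong cluster point of $\{p_k\}$ lies in $Sol(C,\mathcal A)$.*

(ii) *If $\mathcal A$ is pseudomonotone on $C$ and satisfies (B1) or (B2), then so does every weak cluster point.*

*Proof* Let $p_{k_j}\rightharpoonup p$. Then $p\in C$ and the subsequence is bounded. Fix $z\in\operatorname{dom}h$. By (3.5) there are $y_j\in C$ and $\beta_j\ge0$ with
$$\|y_j-p_{k_j}\|\to0,\qquad\beta_j\to0,\qquad\langle\mathcal Ay_j,y_j-z\rangle\le\beta_j\|\mathcal Ay_j\|.\tag{3.6}$$

(i) If $p_{k_j}\to p$, then $y_j\to p$. So $\{\mathcal Ay_j\}$ is bounded and tends weak\* to $\mathcal Ap$, and (3.6) gives $\langle\mathcal Ap,z-p\rangle\ge0$. By density this holds for all $z\in C$.

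(ii) By Lemma 2.6 it suffices to prove that $\langle\mathcal Az,z-p\rangle\ge0$.

**Case 1:** (B1) holds. We perturb $z$ as in [4, 15]. If $\mathcal Ay_j\ne0$, choose $e_j\in E$ with $\|e_j\|\le2$ and $\langle a(y_j),e_j\rangle=1$. Otherwise put $e_j=0$. Then $z_j=z+\beta_je_j\to z$, and (3.6) gives $\langle\mathcal Ay_j,z_j-y_j\rangle\ge0$. For large $j$ the point $z_j$ lies in the open set of (B1), so $\langle\mathcal Az_j,z_j-y_j\rangle\ge0$. Since $\mathcal Az_j\to\mathcal Az$ in norm and $y_j\rightharpoonup p$, the claim follows.

**Case 2:** (B2) holds. Suppose that $\langle\mathcal Az,p-z\rangle>0$. By (A1) there is $t\in(0,1)$ such that $z'=z+t(p-z)$ satisfies $\langle\mathcal Az',p-z\rangle>0$. Then
$$\langle\mathcal Az',y_j-z'\rangle\to(1-t)\langle\mathcal Az',p-z\rangle>0.$$
Pseudomonotonicity gives $\langle\mathcal Ay_j,y_j-z'\rangle\ge0$ for large $j$, and hence
$$t\langle\mathcal Ay_j,p-z\rangle\le\langle\mathcal Ay_j,y_j-z\rangle\le\beta_j\|\mathcal Ay_j\|.$$
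By (B2), $\{\mathcal Ay_j\}$ is bounded and tends weak\* to $\mathcal Ap$. Therefore $\langle\mathcal Ap,z-p\rangle\ge0$. Pseudomonotonicity now yields $\langle\mathcal Az,z-p\rangle\ge0$, a contradiction. □

The next result assumes no monotonicity.

**Proposition 3.8** *Let Assumption 3.1 hold, let $h_*<\infty$, and let $N$ be infinite. Then $\{p_k\}$ converges strongly to a point $p\in Sol(C,\mathcal A)$ with $h(p)=d_\infty\le h_*$.*

*Proof* Put $D=\{z\in E:\ell_j(z)\le0\ \ \forall j\in N\}$. For $z\in D$ and $j\in N$ we have $h(z)\ge h(z)+\ell_j(z)\ge d_j$. Since $N$ is infinite, $h\ge d_\infty$ on $D$.

By Lemma 3.6, $\limsup h(p_k)\le d_\infty\le h_*<\infty$, and all weak cluster points of $\{p_k\}$ lie in $D$. Lemma 2.3 gives $p_k\to p$ with $h(p)=d_\infty$. By Lemma 3.7(i), $p$ is a solution. □

We can now prove the main theorem.

**Theorem 3.9** *Let $C$ be a nonempty closed convex subset of a real Banach space, and let the function $h$ in (2.1) be admissible. Let $\mathcal A:C\to E^*$ be demicontinuous and pseudomonotone, and suppose that $\phi_f(z,u)<\infty$ for some $z\in Sol(C,\mathcal A)$. Run Algorithm 3.2 with any infinite set $N$. If (B1) or (B2) holds, $N$ may be arbitrary, and in particular empty. Then:*

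(i) *$\phi_f(\cdot,u)$ has a unique minimizer $x^*$ on $Sol(C,\mathcal A)$, and $p_k\to x^*$ strongly;*

(ii) *$d_k$ increases to $\phi_f(x^*,u)$;*

(iii) *if $h$ is strongly convex, the whole sequence $\{x_n\}$ converges strongly to $x^*$.*

*Proof* By Lemma 2.6, $Sol(C,\mathcal A)=M(C,\mathcal A)$. This set is therefore convex, Assumption 3.1 holds, and $h_*<\infty$.

**Case 1:** $N$ is infinite. By Proposition 3.8, $\{p_k\}$ converges strongly to a solution $p$ with $h(p)=d_\infty\le h_*$. So $d_\infty=h_*$ and $p$ minimizes $h$ on $Sol(C,\mathcal A)$. The minimizer is unique by (K1).

**Case 2:** (B1) or (B2) holds. By Lemma 3.6, $\limsup h(p_k)\le d_\infty\le h_*$. By Lemma 3.7(ii), all weak cluster points of $\{p_k\}$ are solutions. Apply Lemma 2.3 with $D=Sol(C,\mathcal A)$ and $c=d_\infty$.

This proves (i) and (ii). For (iii), let $x_n=Q(\ell)$ be any iterate after the end of stage $k$. Then $\ell(x^*)\le0$ and $d(\ell)\ge d_k$, so (2.4) gives
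$$\tfrac\varrho2\|x_n-x^*\|^2\le h(x^*)+\ell(x^*)-d(\ell)\le h_*-d_k.$$
The right-hand side tends to zero as $k\to\infty$. □

**Remark 3.10**

(1) Under the hypotheses of [15, Theorem 3.8], $h$ is strongly convex, $\operatorname{dom}h=C$ and (B2) holds. Theorem 3.9 then gives $x_n\to x^*$ with $N=\emptyset$, and no trial is rejected if $\tau,\sigma\le\varrho/2$.

(2) Those hypotheses cannot be met in every reflexive space. Suppose that a continuous $\varrho$-strongly convex $f$ existed on $\ell^q$ with $2<q<\infty$. It would be bounded above on a closed ball of some radius $b$ about $0$. Applying (2.5) one coordinate at a time shows that its mean over the points $bn^{-1/q}\sum_{i\le n}\pm e_i$ of that ball is at least $f(0)+\frac\varrho2b^2n^{1-2/q}$. This is unbounded in $n$, a contradiction.

On the other hand, every reflexive space has an equivalent locally uniformly convex norm $|\cdot|$ by [19]. The kernel $f=|\cdot-u|^2$, with $u^*=0$, gives an admissible $h$ that is finite on $C$.

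(3) Suppose that $\mathcal A$ is pseudomonotone, Assumption 3.1 holds together with (B1) or (B2), and all solutions are at infinite distance from $u$. Lemmas 3.5 and 3.7 still apply, so every weak cluster point of $\{p_k\}$ is a solution. We do not claim convergence in this case.

**Proposition 3.11** *Let Assumption 3.1 hold with $h_*<\infty$. Suppose that $h$ is $\varrho$-strongly convex and that $\|z\|\le R$ on $C$. Take $N=\emptyset$, $\tau=\sigma=\min\{1,\varrho/2\}$ and $\varepsilon_k=2^{-k}$. Then the first $k$ stages use at most $K\varepsilon_k^{-6}$ iterations, where $K$ depends only on $\varrho$, $R$ and $h_*$. If moreover $\mathcal A$ is $L$-Lipschitz and $\|\mathcal Az\|\le G$ on $C$, then*
$$\langle\mathcal Ap_k,p_k-z\rangle\le\varepsilon_k\big[G(2+h(z))+2LR(1+R)\big]\quad\forall z\in\operatorname{dom}h.$$

*Proof* All trials are accepted, by Remark 3.3(2). Put $\varepsilon=\varepsilon_k$ and $\eta=\varepsilon^2/(1+R)$. During the first $k$ stages we have $\theta\ge\eta$ and $0\le d(\ell)\le h_*$. By Lemma 3.4(i), the main step sizes sum to at most $B=2h_*/\eta$. Hence $\|\nabla\ell\|\le B$.

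A main trial coming from Step 2 raises $d(\ell)$ by at least $\tau\eta^2/2$, so there are $O(\varepsilon^{-4})$ such trials. A main trial coming from Step 1 raises it by at least $\tau\varepsilon^2/(2\max\{1,B^2\})$, so there are $O(\varepsilon^{-6})$ of those.

Within a stage, a run of consecutive auxiliary trials has length at most $\lceil1/(\sigma\varepsilon^2)\rceil$. The test in Step 1 does not change during a run, so each run ends either with the stage or with a main trial from Step 2. There are therefore $O((k+\varepsilon^{-4})\varepsilon^{-2})=O(\varepsilon^{-6})$ auxiliary trials.

For the last assertion, take $y$ from (3.5) and use
$$\langle\mathcal Ap_k,p_k-z\rangle\le\langle\mathcal Ay,p_k-z\rangle+2LR\|y-p_k\|.\qquad\square$$

We make no claim that the exponent 6 is optimal.

## 4 Application

### 4.1 Dynamic user equilibria in $L^1$

We consider the traffic model of [10], which was treated in $L^2$ in [15]. Let $\Omega=\mathcal P\times[t_0,t_1]$, where $\mathcal P$ is a finite set of paths, with the product of counting measure and Lebesgue measure. Split $\Omega$ into sets $\Omega_1,\dots,\Omega_s$ according to the origin–destination pair of the path, and let $q_i>0$ be the demand of pair $i$. The feasible departure rates form the set
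$$C=\Big\{z\in L^1(\Omega):z\ge0,\ \int_{\Omega_i}z=q_i,\ i=1,\dots,s\Big\}.$$
For an effective delay operator $\Psi:C\to L^\infty(\Omega)$, the equilibria are the points of $Sol(C,\Psi)$.

Let $f(z)=\int z\log z$ for $z\ge0$, and $f(z)=+\infty$ otherwise. This function is lower semicontinuous by Fatou's lemma. Choose $u\in C$ with $\log u\in L^\infty$, and take $u^*=1+\log u$. Then $h(z)=\mathrm{KL}(z,u):=\int z\log(z/u)$ on $C$. Its domain contains the bounded elements of $C$, which are dense.

Pinsker's inequality on each $\Omega_i$, followed by the Cauchy–Schwarz inequality, gives
$$\mathrm{KL}(z,z')\ge\frac{\|z-z'\|_1^2}{2q}\quad(z,z'\in C),\qquad q=\sum_iq_i.$$
For $z,z'\in\operatorname{dom}h$ and $z_t=tz+(1-t)z'$ we have
$$th(z)+(1-t)h(z')-h(z_t)=t\,\mathrm{KL}(z,z_t)+(1-t)\,\mathrm{KL}(z',z_t).$$
Hence $h$ is $(1/q)$-strongly convex, and it is admissible by Lemma 2.4. The projection is explicit:
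$$Q(\ell)=q_i\,\frac{ue^{-\nabla\ell}}{\int_{\Omega_i}ue^{-\nabla\ell}}\quad\text{on }\Omega_i.\tag{4.1}$$
Theorem 3.9 now gives the following.

**Corollary 4.1** *Let $\Psi:C\to L^\infty(\Omega)$ be demicontinuous and pseudomonotone, and suppose that some equilibrium $z$ has $\int z\log z<\infty$. Let $N$ be infinite, or let $\Psi$ satisfy (B1) or (B2). Then the iterates $x_n$ of Algorithm 3.2, computed with (4.1), converge in $L^1$ to the equilibrium of least entropy relative to $u$.*

An equilibrium vanishes wherever the travel cost is not minimal. If this happens on a set of positive measure, then $f$ has no subgradient at the limit. The vector $\nabla f(x^*)$ used in the proof of [15, Theorem 3.8] then does not exist.

## 5 Examples

The examples below are analytic. The first shows that the smoothness hypothesis on $f$ cannot be dropped from the convergence theorem for Algorithm 1.1.

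**Example 5.1** Let $E=\mathbb R^2$ be Euclidean, $C=\mathbb R\times[0,1]$ and $\mathcal A(s,t)=(-t,s)$. This operator is linear, monotone and isometric, and $Sol(C,\mathcal A)=[0,\infty)\times\{0\}$. Put
$$f(s,t)=\tfrac12s^2+t\log t+(1-t)\log(1-t)$$
on $C$, and $f=+\infty$ elsewhere. This kernel is Legendre, strongly coercive, $1$-strongly convex and finite on $C$. Let $u=(-1,\frac12)$. By Theorem 3.9, the iterates of Algorithm 3.2 converge to $(0,0)$.

Now run Algorithm 1.1 with $x_1=u$ and $\rho_1=\delta=\delta_n=\frac12$. *We claim that there are $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$ such that $\operatorname{dist}(x_n,Sol(C,\mathcal A))>\frac14$ infinitely often.*

Here $\rho_n=\frac12$, the projection acts as the identity, and $y_n\neq x_n$ for all $n$. Write $x_n=(s_n,\pi(v_n))$, where $\pi(v)=e^v/(1+e^v)$. The iteration reads
$$\begin{aligned}
s_{n+1}+1&=\big(1-\tfrac{\alpha_n}2\big)(s_n+1)+\tfrac{1-\alpha_n}4\,\pi\big(v_n-\tfrac{s_n}2\big),\\
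v_{n+1}&=\big(1-\tfrac{\alpha_n}2\big)v_n-\tfrac{1-\alpha_n}4\big(s_n+\tfrac12\pi(v_n)\big).
\end{aligned}\tag{5.1}$$
In particular $s_n\ge-1$. We choose the $\alpha_n$ in finite blocks. Suppose that blocks $1,\dots,k-1$ have been fixed.

First consider continuing with $\alpha_n=0$ forever, so that $s_n$ increases. If $s_n\le0$ throughout, then $\sum\pi(v_n-s_n/2)<\infty$, and hence $v_n\to-\infty$. If some $s_n$ is positive, then from that index on $v_n$ decreases at least linearly, and the same sum is again finite. In both cases $v_n\to-\infty$ and $s_n+1\le B$ for some $B$.

Put $\alpha=1/(k+1)$, and choose an integer $T\ge k+1$ with $(1-\alpha/2)^TB\le\frac14$. Take $J$ steps with $\alpha_n=0$, followed by $T$ steps with $\alpha_n=\alpha$. During the last $T$ steps,
$$v_{n+1}\le(1-\alpha/2)v_n+\tfrac14,\qquad\pi(v_n-s_n/2)\le e^{v_n+1/2}.$$
If $J$ is large, the $\pi$-terms in the first line of (5.1) therefore contribute at most $\frac14$ in total over these $T$ steps. The block then ends with $s_n\le-\frac12$.

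By continuity, we can replace the $J$ zeros by a number in $(0,\alpha)$ and still end with $s_n<-\frac14$. This defines block $k$. Its entries are at most $1/(k+1)$ and their sum is at least $1$, which proves the claim.

**Example 5.2** Let $C$ be the set of probability densities in $E=L^1(0,1)$, with the entropy kernel and $u=1$. Let $v(t)=c/(t|\log t|^3)$ on $(0,\frac12)$ and $v=0$ elsewhere, with $c$ chosen so that $\int v=\frac12$. Then $v\log v$ is integrable, but $v\notin L^p$ for any $p>1$. Let $\{I_j\}$ enumerate the subintervals of $(0,1)$ with rational endpoints, and put
$$\Phi(z)=\int_{1/2}^1z+\sum_j2^{-j}\Big(\int_{I_j}(v-z)\Big)_+^2,\qquad\mathcal Az=\big(1+\|z-1\|_1^{1/2}\big)\nabla\Phi(z).$$
The function $\Phi$ is convex and has a Lipschitz gradient. So $\mathcal A$ is continuous, and it is pseudomonotone on $E$ because it is a positive multiple of a monotone operator. Thus (B1) holds.

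Since $\nabla\Phi(1)\ne0$, the operator is not Lipschitz near $1$. It also fails (B2). Indeed, for the Rademacher functions $r_n$ we have $1+r_n\rightharpoonup1$, while $\mathcal A(1+r_n)\to2\mathcal A(1)$.

The solutions are the minimizers of $\Phi$ on $C$. These are the densities $z\ge v$ that vanish on $(\frac12,1)$. None belongs to any $L^p$ with $p>1$, and the entropy has a subgradient at none of them. The solution $2v$ has finite entropy, however. By Theorem 3.9, Algorithm 3.2 with $N=\emptyset$ converges in $L^1$.

**Example 5.3** Let $C\subset\mathbb R^d_+$ be compact and convex, and suppose that it contains a point $u$ with positive coordinates. The kernel $f(z)=-\sum_i\log z_i$ gives the Itakura–Saito distance. The function $h$ is strongly convex and its domain is dense in $C$.

Let $\mathcal A$ be continuous and pseudomonotone on $C$. Then (B2) holds, and a solution exists by [11]. If some solution has positive coordinates, $\{x_n\}$ converges by Theorem 3.9. Otherwise every solution is at infinite distance from $u$. In that case Remark 3.10(3) gives $\operatorname{dist}(p_k,Sol(C,\mathcal A))\to0$, so $\{p_k\}$ converges whenever the solution is unique.
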